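\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\xv}{{\bf x}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\DeclareMathOperator{\bin}{bin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Exact source coding with finitely many support and run-length tables:\\ a Dehn--Sydler theorem for memoryless sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Splitting a sequence into supports and Golomb coding their runs needs only small tables, but it generally stops short of the entropy. We determine when finitely many steps of this kind can close the gap. In our model, a table reads a phrase from one or more independent memoryless streams and splits it into support streams, which later tables may read. Only streams with equal laws are pooled. For a known memoryless source on a finite alphabet, we prove that some finite network of tables attains the entropy if and only if all the probabilities and the entropy in bits are rational. More generally, a network converts one source into another if and only if their probabilities generate the same semifield and the sources have the same Dehn-type invariant. For each fixed source, a gap of $\varepsilon$ can be reached with $\mathcal O(\log^3(1/\varepsilon))$ table entries in total. For almost every source, $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ entries are necessary.
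\end{abstract}

\noindent\textbf{Keywords:} Data compression, run-length coding, support coding, Dehn invariant, codebook size

\section{Introduction}
Table-driven entropy coders are attractive when arithmetic is costly. Woldemariam, Liu and Scaglione \cite{wls} proposed one for long sequences of independent and identically distributed (i.i.d.) symbols. It sends the type, splits the input into shrinking support vectors, and compresses their run lengths (RLs) with Golomb codes \cite{golomb}. They bounded its gap to the entropy by a constant, and noted that they knew of no RL scheme that reaches the entropy for every distribution. Both of their steps can be repeated. Quotients and remainders can be coded again, and supports can be recombined and split in another order. This work asks whether a finite arrangement of such steps can remove the gap, even if the distribution is known.

Most earlier results concern a single table. Variable-to-variable codes reach a gap of $\mathcal O(D^{-5/3})$ at mean phrase length $D$ \cite{khodak,bds}, with a dictionary exponentially large in $D$, and no such code is exact for a biased binary source; see \cite{merhav} for a recent account. Tabled asymmetric numeral systems reach a gap $\varepsilon$ with a number of states polynomial in $1/\varepsilon$ \cite{duda}. Tables that feed one another appear in the recursive interleaved coders of Kiely and Klimesh \cite{kk}. They also appear in the randomness extractors of Peres \cite{peres} and Pae \cite{pae}, whose splitting step is the one used here. Peres's recursion needs a number of streams polynomial in $1/\varepsilon$. If the coding rule need not be finite, any two memoryless sources of equal entropy are isomorphic \cite{ornstein}. Invariants of more restricted codings, built from multiplicative relations among the probabilities, appear in \cite{mt}.

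The finite problem turns out to parallel Hilbert's third problem. Two polyhedra can be cut into the same pieces exactly when they have equal volumes and equal Dehn invariants \cite{sydler}. The algebraic link between this theorem and entropy is classical. The relevant functional equation was solved by Jessen, Karpf and Thorup \cite{jkt}, and it was studied further in \cite{cath,kont,ik}. Identities obtained in this way allow one source to be subtracted from another, which an encoder cannot do. We identify the one further obstruction that this causes and prove that there is no other.

We obtain three results for the networks defined in Section~\ref{sec2}, in which all streams are memoryless and the source distribution is known. First, we classify sources up to conversion by a finite network. In particular, two sources with rational probabilities are convertible at equal rates exactly when their entropies agree. Second, a finite network attains the entropy exactly when the probabilities and the entropy are rational. This excludes every biased binary source. It includes $(9,8,6,1)/24$, for which ten table entries suffice although no single table is exact. Third, every source can be coded within $\varepsilon$ of its entropy with a number of entries polylogarithmic in $1/\varepsilon$, and with a number of look-ups per symbol bounded independently of $\varepsilon$.

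\section{Problem Formulation}\label{sec2}
The input $\xv=[x_1,\ldots,x_N]$ is i.i.d.\ with a probability mass function (PMF) $f$ on $L\ge2$ letters, all of positive probability. Logarithms are to base two.

\noindent\textbf{Stocks.} A \emph{law} is a PMF on finitely many letters with positive probabilities, taken up to renaming of the letters. One-letter laws carry no information and are omitted. A \emph{stock} is a finite formal sum $A=\sum_i r_i[g_i]$ of laws $g_i$ with real \emph{rates} $r_i>0$. It stands for independent i.i.d.\ streams, the $i$-th having law $g_i$ and about $r_iN$ symbols. Streams with the same law are pooled by concatenation. For positive weights with sum $a$, we write
\[
\st{a_1,\ldots,a_n}=a\,[(a_1/a,\ldots,a_n/a)].
\]

\noindent\textbf{Tables.} A \emph{table} consists of two finite rooted trees with a common set of leaves, called its \emph{entries}. Nodes with one child are contracted. Each internal node of the \emph{reading tree} names a stream and has one child for each letter of that stream. To \emph{fire} the table, we descend this tree, consuming at each node the next symbol of its stream. We arrive at an entry $e$ with a probability $w(e)$. The \emph{writing tree} is arbitrary. We descend it to $e$, and each node on the way records the branch taken in a sequence of its own. These sequences are the supports of the sequence of entries.

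Let $w(v)$ be the total probability of the entries below a node $v$. For either tree $T$, put
\[
\st{T}=\sum_{v\text{ internal}}\st{w(v_1),\ldots,w(v_n)},
\]
where $v_1,\ldots,v_n$ are the children of $v$. Denote this stock by $\In$ for the reading tree and by $\Out$ for the writing tree. Applying the table at \emph{firing rate} $t>0$ is the move
\begin{equation}\label{eq:move}
A'+t\,\In\ \longrightarrow\ A'+t\,\Out,
\end{equation}
where $A'$ is any stock, possibly zero.

\noindent\textbf{Networks.} A \emph{network} is a finite sequence of moves, and $A\sim B$ means that some network turns $A$ into $B$. Exchanging the two trees reverses a move. Hence $\sim$ is an equivalence relation, and it is compatible with sums and positive multiples. The \emph{size} of a network is the total number of entries over all its moves; it does not count the buffers that hold the streams. Its \emph{work} is the sum of the firing rates, that is, the number of look-ups per input symbol.

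A \emph{coding network} for $f$ turns $[f]$ into a stock $\sum_i r_i[g_i]$ of binary streams, which are transmitted as they stand. Its \emph{rate} is $R=\sum_i r_i$ and its \emph{gap} is $R-H(f)$. It is \emph{exact} if the gap is zero. Our goal is to decide when exact networks exist, and how large a network with a given gap must be.

A complete prefix code is a table whose writing tree is the code tree, since distributing the code bits among the nodes does not change their number. The model therefore contains Huffman and variable-to-variable codes. The Golomb code with parameter $M$ is a table with entries $1,01,\ldots,0^{M-1}1,0^M$. The scheme of \cite{wls}, with its parameters fixed, is one table with a caterpillar writing tree followed by $L-1$ Golomb tables. The model does not contain coders that carry a state from one firing to the next. Nor does it allow symbols of different laws to be interleaved in a stream that another table reads, as they are in \cite{kk}.

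\section{Proposed Method}\label{sec3}
We first explain how any network is run on a finite input. We then construct a small network with a small gap, using an integer precision $k\ge2$. Exact networks are obtained in Section~\ref{sec4}.

\noindent\textbf{Encoding.} Number the moves $s=0,1,\ldots$, let $N$ be large, and put $N_i=N-iN^{2/3}$. Before move $s$, a stream of rate $r$ has exactly $\lfloor rN_{2s}\rfloor$ symbols. If the move consumes rate $c$ from this stream, we reserve its first $\lfloor cN_{2s}\rfloor$ symbols. We fire the table $\lfloor tN_{2s+1}\rfloor$ times on the reserved symbols. We keep the first $\lceil tw(v)N_{2s+2}\rceil$ symbols written at each node $v$, and append them to the unreserved part of the stream with the same law. Every stream is then trimmed to its next prescribed length. Reserved symbols that were not read, and all symbols that were cut off, are set aside.

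If a reserved part or a written sequence is ever too short, the encoder sends a flag and $\xv$ verbatim. Otherwise it sends the opposite flag, the words set aside with their lengths, and the final streams.

\noindent\textbf{Decoding.} The decoder undoes the moves in reverse order. From the prescribed lengths and the words set aside, it restores the sequence of every writing node. Descending the writing tree then recovers the entries one by one, and each entry determines the symbols that were read. The code is thus lossless on every input.

\noindent\textbf{RL halving.} Consider a binary stream in which $0$ has probability $q$. The \emph{halving table} reads $1$, $01$ or $00$. It writes $0$ to a quotient stream for $00$. Otherwise it writes $1$ there, and records the choice between $1$ and $01$ in a remainder stream. This is the Golomb code with $M=2$. In the quotient stream $0$ has probability $q^2$, and the remainder has law $(1,q)/(1+q)$.

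Suppose that the input has ones at rate $a$ and zeros at rate $b$. The quotient stream then has ones at rate $a$ and zeros at rate at most $b/2$, and the remainder has rate $a$. Halving the quotient stream repeatedly, with $n$ tables in all, gives
\begin{equation}\label{eq:rice}
\text{size }3n,\qquad \text{work}\le na+b,\qquad \text{total output rate}\le (n+1)a+2^{-n}b.
\end{equation}
Call a stream \emph{sparse} if $1$ has probability at most $2^{-k}$. With $n=k$, the rate of a sparse stream is multiplied by at most $(k+2)2^{-k}$.

\noindent\textbf{Digit streams.} For a dyadic rational $x>0$, let $\bin(x)$ be the set of distinct powers of two with sum $x$. Let $U(x)$ be the law that gives probability $u/x$ to $u\in\bin(x)$, so that $U(2x)=U(x)$. Each element of $\bin(x)$ exceeds the sum of the smaller ones. The unary code for $U(x)$ therefore has mean length at most $2$, and $H(U(x))\le2$.

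Let $X_k$ be the set of multiples of $2^{-k}$ in $[1,2)$. For $x\in X_k$, we generate $U(x)$ from fair bits by running repeated squaring backwards. Put $x_0=x$. For $0\le j<k$, let $z_j$ be the least element of $\bigcup_{m\in\mathbb Z}2^mX_k$ with $z_j\ge x_j^2$. Let $x_{j+1}\in X_k$ be $z_j$ divided by a power of two, and put $d_j=z_j-x_j^2$. Then $0\le d_j<2^{-k}x_j^2$, and $d_j$ is a multiple of $2^{-2k}$.

The table $T_j$ has an entry of weight $uv$ for each pair $(u,v)\in\bin(x_j)^2$. It also has an entry of weight $u$ for each $u\in\bin(d_j)$, with none if $d_j=0$. These $\mathcal O(k^2)$ weights are powers of two with sum $z_j$. The two trees are as follows.
\begin{itemize}
\item \emph{Reading.} Merge two equal weights repeatedly until all weights are distinct. This builds a binary forest with root weights $\bin(z_j)$ in which every split is even. The table reads one letter of $U(z_j)=U(x_{j+1})$ to select a root, and then reads fair bits to descend.
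\item \emph{Writing.} The table writes a flag that tells the two kinds of entry apart. This stream is sparse. For a pair it then writes $u$ and $v$, each with law $U(x_j)$. Otherwise it writes one letter of $U(d_j)$.
\end{itemize}
Thus one letter of $U(x_{j+1})$ yields almost two letters of $U(x_j)$.

A seed table starts the chain. Its entries are the elements of $\bin(x_k)$ and those of $\bin(2-x_k)$. Their sum is $2$, so the same merging gives a reading tree of fair bits alone. It writes a flag and then a letter of $U(x_k)$ or $U(2-x_k)$. We apply the seed table and then $T_{k-1},\ldots,T_0$. The sparse flags are halved $k$ times, and the streams $U(d_j)$ and $U(2-x_k)$ are coded in unary. The resulting binary streams and the seed flags are the \emph{waste}.

\noindent\textbf{Balanced streams.} Call a binary stream \emph{balanced} if both probabilities lie in $[1/3,2/3]$. A first table reads $27$ pairs and writes the vector $y\in\{0,1,2\}^{27}$ of their sums. For each pair with sum $1$, it also writes the order of the pair, which is an exactly fair bit \cite{vn}. A firing gives at least $27\cdot4/9=12$ fair bits on average.

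Let $g$ be the law of $y$, so that $g_y\ge9^{-27}$. For $k$ above an absolute constant, choose positive multiples $g'_y$ of $2^{-k}$ with sum $1$ and $g'_y\ge g_y-2^{-k}$. We spend the fair bits to generate each $U(g'_y)$ at the rate at which $y$ occurs. A last table reads $y$ and then a letter $u$ of $U(g'_y)$. Its writing tree is binary, with $(y,u)$ at depth $-\log u$. This tree exists because the weights $u$ sum to $1$. The last table is a Knuth--Yao sampler \cite{ky} run backwards, and spending code bits on its auxiliary input is the bits-back idea \cite{fh}.

\begin{algorithm}[ht]
\caption{A coding network of precision $k$.}\label{alg}
\begin{algorithmic}
\Require A PMF $f$ on $L$ letters and a sufficiently large integer $k$.
\State Split $[f]$ into $L-1$ binary supports along a tree of depth $\lceil\log L\rceil$.
\For{each support, with its rarer letter named $1$}
\If{it is sparse}
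\State Halve it $k$ times.
\Else
\State Halve it while the probability of $0$ in the current quotient stream exceeds $2/3$.
\State Code the last quotient stream and every remainder stream as balanced streams.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Asymptotic Analysis}\label{sec4}
Throughout this section, the network is fixed while $N\to\infty$.

\noindent\textbf{Bit analysis.} We first check that stocks describe the actual code.

\begin{lemma}\label{lem:run}
Run a network as in Section~\ref{sec3} on independent i.i.d.\ streams with the prescribed laws and lengths. Except with probability $e^{-\Omega(N^{1/3})}$, nothing is too short, $\mathcal O(N^{2/3})$ symbols are set aside, and the final streams agree under a coupling with independent i.i.d.\ streams of the prescribed laws. In particular, a coding network of rate $R$ has expected code length $NR+\mathcal O(N^{2/3})$.
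\end{lemma}
\begin{proof}
By induction it suffices to treat one move. Extend the reserved parts to independent infinite i.i.d.\ sequences. Successive firings then give i.i.d.\ entries with law $w$, independent of the unreserved parts. The sequences written at the nodes are independent and i.i.d., because descending the writing tree with such sequences generates the same process of entries. Each number of symbols read or written is a sum of $\Theta(N)$ bounded i.i.d.\ variables. Its mean lies on the safe side of the prescribed length by a margin $\Theta(N^{2/3})$. Hoeffding's inequality gives the claim.
\end{proof}

We now define two invariants. The \emph{semifield} $\K(A)$ of a nonzero stock is the smallest set of positive reals that contains all probabilities of its laws and is closed under addition, multiplication and division. It contains every positive rational. Next, let $\chi:\Real_{>0}\to\Real$ be any homomorphism, meaning that $\chi(xy)=\chi(x)+\chi(y)$. Continuity is not required. Define $H_\chi$ on stocks by linearity and
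\begin{equation}\label{eq:H}
H_\chi\st{a_1,\ldots,a_n}=a\chi(a)-\sum_i a_i\chi(a_i),\qquad a=\sum_i a_i.
\end{equation}
The choice $\chi=\log$ gives the entropy. We call the family of all the numbers $H_\chi(A)$ the \emph{Dehn invariant} of $A$. Since $\Real$ is divisible, a homomorphism defined on a subgroup of $\Real_{>0}$ extends to the whole group.

\begin{lemma}\label{lem:inv}
Every move preserves $\K$ and each $H_\chi$. A coding network for $f$ that ends in $\sum_i r_i[g_i]$ has gap
\begin{equation}\label{eq:gap}
R-H(f)=\sum_i r_i\bigl(1-H(g_i)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
For either tree $T$, the sum defining $H_\chi\st T$ telescopes to $-\sum_e w(e)\chi(w(e))$. The numbers $w(e)$ are products of branch probabilities, and the branch probabilities are ratios of sums of the $w(e)$. Hence $\In$ and $\Out$ also generate the same semifield. Taking $\chi=\log$ gives \eqref{eq:gap}.
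\end{proof}

\noindent\textbf{Exact conversion.} Our main theorem states that these invariants are complete.

\begin{theorem}\label{thm:class}
Two nonzero stocks satisfy $A\sim B$ if and only if $\K(A)=\K(B)$ and $H_\chi(A)=H_\chi(B)$ for every homomorphism $\chi$.
\end{theorem}

The proof uses two lemmas. The first is a version for semifields of the theorem of Jessen, Karpf and Thorup \cite{jkt}, and we prove it by the classical ring-extension argument.

\begin{lemma}\label{lem:jkt}
Let $\K\subseteq\Real_{>0}$ be a semifield. Let $F:\K^2\to\Real$ be symmetric, and suppose that for all $x,y,z\in\K$,
\[
F(zx,zy)=zF(x,y),\qquad F(x,y)+F(x+y,z)=F(y,z)+F(x,y+z).
\]
Then there is a homomorphism $\chi$ with $F(x,y)=H_\chi\st{x,y}$ for all $x,y\in\K$.
\end{lemma}
\begin{proof}
On $\K\times\Real$, define
\[
(x,u)+(y,v)=(x+y,\,u+v+F(x,y)),\qquad (x,u)(y,v)=(xy,\,xv+yu).
\]
By the hypotheses, both operations are commutative and associative, and multiplication distributes over addition. Addition is cancellative, and $(1,0)$ is the multiplicative identity. Hence $\K\times\Real$ embeds in its ring of differences $E$.

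The first coordinate extends to a ring homomorphism $\pi:E\to\Real$. Its kernel $I$ is a prime ideal and consists of the differences $(x,u)-(x,v)$. Such a difference depends only on $u-v$, and we denote it by $\iota(u-v)$. The map $\iota:\Real\to I$ is an additive bijection, and $e\,\iota(u)=\iota(\pi(e)u)$ for $e\in E$. It follows that $I^2=0$, and that each $e\notin I$ acts bijectively on $I$ and is not a zero divisor. The localization $E_I$ therefore contains $E$ and $\mathbb Q$. Its maximal ideal is $I$, and $\pi$ identifies its residue field with a subfield of $\Real$ containing $\K$.

By Zorn's lemma, $E_I$ has a maximal subfield $\mathbb F$. We claim that $\pi(\mathbb F)$ is the whole residue field. Otherwise, take $a\in E_I$ with $\pi(a)\notin\pi(\mathbb F)$. If $\pi(a)$ is transcendental over $\pi(\mathbb F)$, every nonzero polynomial in $a$ over $\mathbb F$ is a unit, and $\mathbb F(a)$ is a larger subfield. If it is algebraic, lift its minimal polynomial to $P\in\mathbb F[X]$. Then $P(a)\in I$, and $P'(a)$ is a unit because the characteristic is zero. Since $I^2=0$, the element $a-P(a)/P'(a)$ is a root of $P$ and generates a larger subfield. This proves the claim.

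For $x\in\K$, the unique element of $\mathbb F$ above $x$ differs from $(x,0)$ by an element of $I$, so it has the form $(x,\varphi(x))$. Closure of $\mathbb F$ under the two operations gives
\[
\varphi(x+y)=\varphi(x)+\varphi(y)+F(x,y),\qquad \varphi(xy)=x\varphi(y)+y\varphi(x).
\]
Take $\chi(x)=\varphi(x)/x$ and extend it to $\Real_{>0}$.
\end{proof}

The second lemma shows that a stock can supply a little of anything over its semifield. It uses operations on odds that are familiar from coin simulation \cite{mp}.

\begin{lemma}\label{lem:supply}
Let $A$ be a nonzero stock, and let $C$ be a stock whose probabilities lie in $\K(A)$. For every sufficiently small $\delta>0$ there is a stock $A'$ with $A\sim A'+\delta C$.
\end{lemma}
\begin{proof}
Call a law \emph{available} if it occurs in some stock equivalent to $A$. By cutting $A$ into equal parts, we can obtain finitely many available laws simultaneously, each at a positive rate. It therefore suffices to show that every law over $\K(A)$ is available. It also follows that if a table reads only available laws, then the laws it writes are available.

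Let $O$ be the set of $s>0$ for which $(s,1)/(s+1)$ is available. Renaming the letters shows that $O$ is closed under inversion. For $s,s'\in O$, reading one symbol of each law gives entries with weights $ss',s,s',1$. A writing node with children $\{ss'\}$ and $\{1\}$ shows that $ss'\in O$. One with children $\{s,s'\}$ and $\{1\}$ shows that $s+s'\in O$.

For a law $g$ of $A$ and letters $i\ne j$, a writing node with children $i$ and $j$ gives $g_j/g_i\in O$. Hence $O$ is a semifield, and it contains $g_i=(\sum_j g_j/g_i)^{-1}$. Thus $O\supseteq\K(A)$, and every binary law over $\K(A)$ is available. Any other law over $\K(A)$ is written by a table with a binary reading tree and a writing tree of depth one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Necessity is Lemma~\ref{lem:inv}. For sufficiency, put $\K=\K(A)=\K(B)$.

\emph{Step 1: conversion with a borrowed stock.} Let $V$ be the real vector space whose basis is the set of laws over $\K$. Let $W$ be the span of the vectors $\Out-\In$ of all tables with probabilities in $\K$. Consider a linear functional $\Lambda$ on $V$ that vanishes on $W$. The function $F(x,y)=\Lambda\st{x,y}$ is symmetric and homogeneous. A table with three entries of weights $x,y,z$ gives the remaining hypothesis of Lemma~\ref{lem:jkt}. Hence $\Lambda$ agrees with some $H_\chi$ on binary laws. These laws span $V$ modulo $W$, and $H_\chi$ vanishes on $W$, so $\Lambda=H_\chi$ on $V$.

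Every such $\Lambda$ thus annihilates $B-A$, and so $B-A\in W$. Write $B-A=\sum_j t_j(\Out_j-\In_j)$ as a finite sum. After reversing some tables we may assume that all $t_j>0$. Put $C=\sum_j t_j\In_j$. Applying these tables gives
\begin{equation}\label{eq:cat}
A+C\sim B+C.
\end{equation}

\emph{Step 2: shrinking the loan.} For any stocks $X,Y,Z$ and any integer $n\ge1$,
\begin{equation}\label{eq:shrink}
X+Z\sim Y+Z\quad\Longrightarrow\quad X+Z/n\sim Y+Z/n.
\end{equation}
Indeed, the network scaled by $1/n$ turns $X/n$ into $Y/n$ and returns $Z/n$. We apply it $n$ times.

\emph{Step 3: removing the loan.} This step is modelled on the cancellation theorem for polyhedra \cite{zylev}. By Lemma~\ref{lem:supply}, there is $\delta>0$ with $A\sim A'+\delta C$ and $B\sim B'+\delta C$. By \eqref{eq:cat},
\[
A'+(1+\delta)C\sim B'+(1+\delta)C.
\]
Apply \eqref{eq:shrink} with $n\ge(1+\delta)/\delta$, and add $(\delta-(1+\delta)/n)C$ to both sides. We obtain $A'+\delta C\sim B'+\delta C$, and hence $A\sim B$.
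\end{proof}

\begin{corollary}
Let $f$ and $g$ be laws with algebraic probabilities. Then $[f]\sim[g]$ if and only if $H(f)=H(g)$ and $\K([f])=\K([g])$. If all the probabilities are rational, the condition is just $H(f)=H(g)$.
\end{corollary}
\begin{proof}
The probabilities generate a free abelian multiplicative group, with a basis $\beta_1,\ldots,\beta_n$. Then $H_\chi([f])-H_\chi([g])=\sum_j c_j\chi(\beta_j)$, where the $c_j$ are algebraic and do not depend on $\chi$. By Baker's theorem \cite[Theorem 2.1]{baker}, logarithms of algebraic numbers that are linearly independent over $\mathbb Q$ are linearly independent over the algebraic numbers. Equal entropies therefore force all $c_j=0$, and Theorem~\ref{thm:class} applies.
\end{proof}

\noindent\textbf{Exact compression.} We can now answer the question of the introduction. Call a law \emph{dyadic} if all its probabilities are powers of two.

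\begin{theorem}\label{thm:exact}
A PMF $f$ has an exact coding network if and only if all the $f_\ell$ and $H(f)$ are rational. For $L=2$, this holds only for $f=(1/2,1/2)$. If each table is restricted to read from a single stream, an exact network exists only for dyadic $f$.
\end{theorem}
\begin{proof}
By \eqref{eq:gap}, an exact network exists if and only if $[f]\sim H(f)[(1/2,1/2)]$. By Theorem~\ref{thm:class}, this means that $f$ is rational and $H_\chi([f])=H(f)\chi(2)$ for all $\chi$.

Let $f$ be rational, and let $v_p(x)$ be the exponent of the prime $p$ in $x$. Then
\[
H_\chi([f])=\sum_p c_p\chi(p),\qquad c_p=-\sum_\ell f_\ell\,v_p(f_\ell)\in\mathbb Q.
\]
The values of $\chi$ at the primes can be chosen freely, and $H(f)=\sum_p c_p\log p$. The condition therefore says that $c_p=0$ for every odd $p$. By unique factorization, this holds exactly when $H(f)$ is rational.

For $L=2$, write $f=(a,b)/(a+b)$ with coprime integers $a,b$. An odd prime divides at most one of $a$, $b$ and $a+b$, and if it divides one of them then $c_p\ne0$. All three must be powers of two, so $a=b=1$.

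For the last claim, all laws in an exact network are rational, and the final law is dyadic. Consider the moves in reverse order. If the stock after a move is dyadic, every $w(e)$ is a power of two. If the table reads only the law $g$, following a branch of probability $g_\ell$ at every node leads to an entry with $w(e)=g_\ell^j$, where $j\ge1$. The rational number $g_\ell$ is then a power of two, so the preceding stock is dyadic too.
\end{proof}

The same sources are exact if the final streams may be compressed by prefix codes for unbounded RLs, such as Elias codes. Such a code is exact only when the geometric law of the runs is dyadic, and then the stream is already fair.

\noindent\textbf{Complexity analysis.} Only countably many sources have exact networks. For the others, small networks come very close.

\begin{theorem}\label{thm:upper}
Let $0<\varepsilon\le1/2$, $\kappa=\log(L/\varepsilon)$ and $f_{\min}=\min_\ell f_\ell$. There is a coding network for $f$ with gap at most $\varepsilon$, work $\mathcal O(\log L)$, and size
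\[
\mathcal O\bigl(L\kappa^3\min\{\kappa,\ \log(2/f_{\min})\}\bigr).
\]
The implied constants are absolute. For fixed $f$, the size is $\mathcal O(\log^3(1/\varepsilon))$.
\end{theorem}
\begin{proof}
We analyze Algorithm~\ref{alg}. In \eqref{eq:gap}, a fair stream contributes nothing, and any other stream contributes at most its rate.

\emph{Digit streams.} Suppose that $U(x)$ is needed at rate $t_{-1}=1$. A firing of $T_j$ writes $2x_j^2/z_j$ letters of $U(x_j)$ on average. The required firing rates are therefore
\[
t_j=\frac{z_j}{2x_j^2}\,t_{j-1}\le\frac{1+2^{-k}}2\,t_{j-1}\le\frac58\,t_{j-1}.
\]
Thus $\sum_{j\ge0}t_j\le5/3$ and $t_{k-1}\le2^{-k}(1+2^{-k})^k\le2^{1-k}$. The seed table fires at rate $2t_{k-1}/x_k\le2^{2-k}\le1$.

An entry of $T_j$ consists of a flag and at most two digit letters, so its entropy is at most $5$. An entry of the seed table has entropy at most $3$. The mean number of fair bits read in a firing is at most the entropy of the entry. The total demand is therefore at most $25/3+3<12$ fair bits per letter generated. By \eqref{eq:rice} and the bound on unary codes, the waste has rate at most
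\[
\tfrac53\bigl((k+2)2^{-k}+2\cdot2^{-k}\bigr)+3\cdot2^{2-k}=\mathcal O(k2^{-k}).
\]
The generator has size $\mathcal O(k^3)$ and work $\mathcal O(1)$.

\emph{Balanced streams.} For an input of rate $r$, the first table fires at rate $t=r/54$ and supplies fair bits at rate at least $12t$. This is enough to generate every $U(g'_y)$ at rate $tg_y$. The last table writes binary streams of total rate
\[
t\sum_y g_y\bigl(H(U(g'_y))-\log g'_y\bigr).
\]
Their total entropy is $t\sum_y g_y(H(U(g'_y))-\log g_y)$. They contribute the difference to \eqref{eq:gap}, and this is $tD(g\|g')=\mathcal O(t2^{-k})$, where $D$ is relative entropy. The number of values of $y$ is an absolute constant. A balanced stream thus costs size $\mathcal O(k^3)$, work $\mathcal O(r)$ and gap $\mathcal O(rk2^{-k})$.

\emph{The supports.} Their total rate is at most $\lceil\log L\rceil$. By \eqref{eq:rice}, a sparse support of rate $r$ costs size $3k$, work at most $2r$ and gap at most $r(k+2)2^{-k}$.

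Now let a support of rate $r$ have probability $p\in(2^{-k},1/2]$ of a one, and let it be halved $n$ times. If $n=0$, it is balanced. If $n\ge1$, then $(1-p)^{2^{n-1}}>2/3$, so $p2^{n-1}<\ln(3/2)<1/2$. Hence
\[
n<\log(1/p)\le\min\{k,\log(1/f_{\min})\}.
\]
The work is at most $(np+1)r\le2r$. In the last quotient stream, the probability of $0$ lies in $(4/9,2/3]$. Each remainder has law $(1,q)/(1+q)$ with $2/3<q<1$. All $n+1$ streams are therefore balanced. A balanced symbol has entropy above $0.9$, so by Lemma~\ref{lem:inv} the balanced streams of all supports have total rate at most $H(f)/0.9$.

In total, the work is $\mathcal O(\log L)$, the gap is $\mathcal O(k2^{-k}\log L)$, and the size is $\mathcal O(Lk^3\min\{k,\log(2/f_{\min})\})$. Take $k=\lceil2\kappa\rceil+k_0$ with a large absolute constant $k_0$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. For Lebesgue-almost every PMF $f$ on $L$ letters and all sufficiently large $S$, every coding network for $f$ of size at most $S$ has gap greater than $S^{-CS}$. For these $f$, a gap of $\varepsilon\to0$ requires size $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.
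\end{theorem}
\begin{proof}
The \emph{shape} of a network records its trees with their common leaves, the name of the stream read or written at each node, and the letter on each edge. It omits all rates and probabilities. A network of size at most $S$ has $\mathcal O(S)$ nodes and at most $S+1$ streams. For $S\ge2$ there are thus at most $S^{cS}$ shapes, where $c$ is absolute.

Fix $\mu>0$ and consider only PMFs with $f_{\min}\ge\mu$. Implied constants below may depend on $L$ and $\mu$. Put $\varepsilon=S^{-CS}$, and call a binary stream \emph{good} if its entropy is at least $1-\sqrt\varepsilon$. Suppose that $f$ and $f'$ have networks with gap at most $\varepsilon$, the same shape, and the same set of good streams. Let $g_i$ and $g'_i$ be the laws of stream $i$ in the two networks.

Use the rates $r_i$ of the network for $f$. No move changes $\sum_i r_iD(g_i\|g'_i)$, because the chain rule on either tree gives the relative entropy $D(w\|w')$ of the entries. With the final rates, we obtain
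\begin{equation}\label{eq:kl}
D(f\|f')=\sum_i r_iD(g_i\|g'_i).
\end{equation}

For a good stream, both laws are within $\mathcal O(\varepsilon^{1/4})$ of fair by Pinsker's inequality, so $D(g_i\|g'_i)=\mathcal O(\sqrt\varepsilon)$. These streams have total rate at most $\log L+1$. The other streams have total rate at most $\sqrt\varepsilon$, by \eqref{eq:gap}. To bound their terms, let $\lambda$ be the largest absolute log-ratio of corresponding probabilities among the streams created so far. Initially $\lambda\le\log(1/\mu)$. In a table with $n$ entries, $|\log(w(v)/w'(v))|\le(n-1)\lambda$ at every entry, and hence at every node. The table therefore multiplies $\lambda$ by at most $2(n-1)\le2^n$. Thus $D(g_i\|g'_i)\le2^S\log(1/\mu)$ for every stream.

By \eqref{eq:kl}, $D(f\|f')=\mathcal O(2^S\sqrt\varepsilon)$. By Pinsker's inequality again, the PMFs that have a network of size at most $S$ and gap at most $\varepsilon$ are covered by $2^{S+1}S^{cS}$ sets of diameter $\mathcal O(2^{S/2}\varepsilon^{1/4})$. For $C=4c+4$, their total outer measure is $\mathcal O(2^{3S/2}S^{-S})$, which is summable in $S$. Apply the Borel--Cantelli lemma, and let $\mu\to0$ along a sequence.
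\end{proof}

\section{Numerical Results}
We illustrate Theorem~\ref{thm:exact} with $f=(9,8,6,1)/24$. The terms in $\log3$ cancel in the entropy, and $H(f)=7/4$. The source is not dyadic, so an exact network must contain a table that reads two different streams. The following three tables, with ten entries in all, are enough. Rates are given per $24$ input symbols.
\begin{align*}
\st{9,8,6,1}&\longrightarrow\st{18,6}+\st{9,9}+\st{8,1},\\
\st{9,3}+\st{8,1}&\longrightarrow\st{8,4}+\st{3,1},\\
\st{12,4}+\st{8,4}&\longrightarrow\st{8,8}+\st{4,4}.
\end{align*}
The first table forms shrinking supports. The second uses half of $\st{18,6}$, and the other half is pooled with $\st{3,1}$ to give $\st{12,4}$. Each of the last two tables treats its inputs as the supports of a ternary sequence and splits that sequence in a different order. What remains is $18+16+8=42$ fair bits, and $42/24=7/4$.

The limiting rates below are computed from the code lengths; no simulation is involved.
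\begin{center}
\begin{tabular}{lc}
\hline
Code & Bits per symbol\\
\hline
Symbol-wise Huffman code & $1.917$\\
Scheme of \cite{wls}, Golomb parameters $1,1,6$ & $1.864$\\
Three-table network & $1.750$\\
Entropy & $1.750$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}
We classified memoryless sources under finite networks of support and RL tables. The semifield and the Dehn invariant are complete invariants, and the entropy is attainable exactly when it and the probabilities are rational. For almost every source, the least gap at size $S$ lies between $2^{-\mathcal O(S\log S)}$ and $2^{-\Omega(S^{1/3})}$. The right exponent remains open, and the constants in our construction are far too large for practical use. We also do not know whether the converse in Theorem~\ref{thm:exact} holds when intermediate streams are allowed to have memory.

\begin{thebibliography}{99}\small
\bibitem{wls} L.~Woldemariam, H.~Liu and A.~Scaglione, ``Low-complexity vector source coding for discrete long sequences with unknown distributions,'' arXiv:2309.05633, 2023.
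\bibitem{golomb} S.~W.~Golomb, ``Run-length encodings,'' \emph{IEEE Trans. Inf. Theory}, vol.~12, 1966.
\bibitem{khodak} G.~L.~Khodak, ``Redundancy estimates for word-based encoding of sequences produced by a Bernoulli source,'' 1972; English translation, arXiv:0712.0097.
\bibitem{bds} Y.~Bugeaud, M.~Drmota and W.~Szpankowski, ``On the construction of (explicit) Khodak's code and its analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{merhav} N.~Merhav, ``Statistics of the compression ratio of a variable-to-variable code: Exact moments and asymptotic behavior,'' arXiv:2607.14676, 2026.
\bibitem{duda} J.~Duda, ``Asymmetric numeral systems: Entropy coding combining speed of Huffman coding with compression rate of arithmetic coding,'' arXiv:1311.2540, 2013.
\bibitem{kk} A.~B.~Kiely and M.~Klimesh, ``A new entropy coding technique for data compression,'' \emph{IPN Progress Report} 42-146, 2001.
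\bibitem{peres} Y.~Peres, ``Iterating von Neumann's procedure for extracting random bits,'' \emph{Ann. Statist.}, vol.~20, 1992.
\bibitem{pae} S.~Pae, ``Peres-style recursive algorithms,'' arXiv:1805.04610, 2018.
\bibitem{ornstein} D.~Ornstein, ``Bernoulli shifts with the same entropy are isomorphic,'' \emph{Adv. Math.}, vol.~4, 1970.
\bibitem{mt} B.~Marcus and S.~Tuncel, ``The weight-per-symbol polytope and scaffolds of invariants associated with Markov chains,'' \emph{Ergodic Theory Dynam. Systems}, vol.~11, 1991.
\bibitem{sydler} J.-P.~Sydler, ``Conditions n\'ecessaires et suffisantes pour l'\'equivalence des poly\`edres de l'espace euclidien \`a trois dimensions,'' \emph{Comment. Math. Helv.}, vol.~40, 1965.
\bibitem{jkt} B.~Jessen, J.~Karpf and A.~Thorup, ``Some functional equations in groups and rings,'' \emph{Math. Scand.}, vol.~22, 1968.
\bibitem{cath} J.-L.~Cathelineau, ``Sur l'homologie de $\mathrm{SL}_2$ \`a coefficients dans l'action adjointe,'' \emph{Math. Scand.}, vol.~63, 1988.
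\bibitem{kont} M.~Kontsevich, ``The $1\frac12$-logarithm,'' appendix to P.~Elbaz-Vincent and H.~Gangl, ``On poly(ana)logs I,'' \emph{Compositio Math.}, vol.~130, 2002.
\bibitem{ik} M.~S.~Im and M.~Khovanov, ``Entropy, cocycles, and their diagrammatics,'' arXiv preprint, 2024.
\bibitem{vn} J.~von Neumann, ``Various techniques used in connection with random digits,'' \emph{NBS Appl. Math. Ser.}, vol.~12, 1951.
\bibitem{ky} D.~E.~Knuth and A.~C.~Yao, ``The complexity of nonuniform random number generation,'' in \emph{Algorithms and Complexity: New Directions and Recent Results}, Academic Press, 1976.
\bibitem{fh} B.~J.~Frey and G.~E.~Hinton, ``Efficient stochastic source coding and an application to a Bayesian network source model,'' \emph{Comput. J.}, vol.~40, 1997.
\bibitem{mp} E.~Mossel and Y.~Peres, ``New coins from old: Computing with unknown bias,'' \emph{Combinatorica}, vol.~25, 2005.
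\bibitem{zylev} V.~B.~Zylev, ``Equicomposability of equicomplementable polyhedra,'' \emph{Soviet Math. Dokl.}, vol.~6, 1965.
\bibitem{baker} A.~Baker, \emph{Transcendental Number Theory}, Cambridge University Press, 1975.
\end{thebibliography}
\end{document}
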